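\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\DS}{\mathcal{D}_{S}}
\newcommand{\DF}{\mathcal{D}_{F}}
\newcommand{\code}[1]{\langle #1\rangle}
\newcommand{\NEXP}{\mathsf{NEXP}}
\newcommand{\head}[1]{\smallskip\noindent\textbf{#1}}

\title{Undecidability of the Skorokhod Distance Problem\\
for Piecewise-Linear Traces with Two Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{Skorokhod distance} compares two traces up to errors in both value and timing.
For sampled traces with one parameter, completed by linear interpolation, it can be computed
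exactly in polynomial time. Its standard extension to several parameters, such as position
and time, retimes each parameter separately.

We show that a second parameter makes the exact problem undecidable. Take two real-valued
traces given by rational samples on a square grid, and interpolated linearly after each
square is cut along its rising diagonal. Deciding whether their Skorokhod distance is at most
a given threshold is $\Pi^0_1$-complete. This holds even when the grid, the threshold, one
trace, and all but four samples of the other trace are fixed. The distance can still be
approximated to any additive accuracy, and we show that the associated gap problem, with the
accuracy written in binary, is $\NEXP$-complete. Both completeness results extend to every
fixed number $d\geq 2$ of parameters, and to the Fr\'echet distance under the same
coordinatewise retimings.
\end{abstract}

\section{Introduction}

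A model and its implementation seldom produce the same values at the same instants, so a
useful distance between their traces must tolerate small errors of timing. The Skorokhod
distance lets one trace be reparameterized by a \emph{retiming}, an increasing continuous
bijection of the time interval. It charges both for the distortion of time and for the
mismatch that remains. The retimings form an infinite-dimensional space. Nevertheless,
Majumdar and Prabhu~\cite{MP14} showed that the distance between two sampled and linearly
interpolated traces can be computed exactly in polynomial time.

Many traces have a second parameter. The temperature of a rod depends on position and time,
and a family of simulations depends on an initial value and time. The Skorokhod distance for
such traces was introduced by Neuhaus~\cite{Neu71} and by Bickel and Wichura~\cite{BW71}, and
is a standard metric in the theory of multi-parameter processes. For
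$x,y:[0,T]^2\to\R$ it is the infimum, over all pairs of retimings $r_1,r_2$, of
\[
\max\Big(\sup_s|r_1(s)-s|,\ \ \sup_t|r_2(t)-t|,\ \
\sup_{s,t}\big|x(s,t)-y\big(r_1(s),r_2(t)\big)\big|\Big).
\]
We ask whether this distance, too, can be determined exactly from the samples.

\head{Our Contributions.}
We consider real-valued traces given by rational samples on the integer grid, and interpolated
linearly on the standard triangulation of that grid. For every fixed number $d\geq2$ of
parameters we prove the following.
\begin{enumerate}
\item It is undecidable, and in fact $\Pi^0_1$-complete, whether the Skorokhod distance is at
most a given rational number (Theorem~\ref{thm:exact}). For $d=2$ this remains so when the
input consists of four samples and everything else is fixed.
\item The distance can be approximated to any additive accuracy. Distinguishing distance at
most $\delta$ from distance at least $\delta+\epsilon$, with all numbers in binary, is
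$\NEXP$-complete (Theorem~\ref{thm:approx}). So, with no complexity assumption, no algorithm
achieves error $2^{-k}$ in time polynomial in $k$ and the input length.
\end{enumerate}
Together with~\cite{MP14}, this classifies both problems for every fixed number of parameters.
The results also hold if the timing penalty is dropped (Corollary~\ref{cor:frechet}).

With one parameter, the free space is convex in each cell. A retiming can therefore be
straightened cell by cell, and finitely many numbers describe it. With two parameters, a ridge
of $x$ along a diagonal edge ties $r_1(s)$ to $r_2(s)$ for a continuum of values $s$. A valley
of $y$ along a diagonal edge ties their inverses together in the same way. We use ridges and
valleys to impose functional equations such as $g(s)=2g(s/2)$ on the timing distortion, and a
ridge placed over a valley to impose a disjunction. The distortion can then be forced to spell
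out the run of a counter machine, with step $n$ written at scale $2^{-n}$.

\head{Related Work.}
The algorithm of~\cite{MP14} builds on the free-space method of Alt and Godau~\cite{AG95} for
the Fr\'echet distance between curves. The work closest to ours is that of Buchin, Ophelders
and Speckmann~\cite{BOS15} on moving curves. Their \emph{asynchronous constant} Fr\'echet
distance uses the same pairs $(r_1,r_2)$ as we do, with no timing penalty. They classify its
decision problem as NP-complete, and show that approximation within a factor $1.5$ is NP-hard.
Their samples are interpolated \emph{bilinearly}, so there are no diagonal edges and
straightening is still possible. Corollary~\ref{cor:frechet} shows that interpolating the same
samples linearly makes their problem undecidable.

For surfaces matched by arbitrary homeomorphisms, the Fr\'echet distance was shown to be upper
semicomputable by Alt and Buchin~\cite{AB10}, and computable to any accuracy by
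Neumann~\cite{Neum17}. Nayyeri and Xu~\cite{NX18} gave a polynomial-space decision procedure
for triangulated surfaces of genus zero. Our lower bounds do not concern that larger class of
matchings.

Three ingredients of our proofs have precedents. Miller~\cite{Mil00} stored counters as
irrational rotations in timed automata with irrational constants, and we use a multiplicative
form of that encoding. Fitting an infinite run into geometrically shrinking intervals is
familiar from hybrid systems~\cite{AM98}. Our upper bounds use the usual discretization of
monotone paths; compare~\cite{EM94,PPPSZ17}.

\head{Outline of the Paper.}
Section~\ref{sec:setting} defines the distance and shows how to approximate it.
Section~\ref{sec:reduction} reduces certain systems of functional constraints to Skorokhod
distances. Section~\ref{sec:computing} encodes counter machines and tilings in such systems.
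Section~\ref{sec:final} derives the main theorems, and Section~\ref{sec:conclusion} concludes.

\section{Skorokhod Distances between Sampled Traces}
\label{sec:setting}

Throughout, $\|\cdot\|$ is the maximum norm, and Lipschitz constants refer to this norm.

\begin{definition}[Sampled Trace]
Let $d$ and $T$ be positive integers. Cut each unit cube of the integer grid into the $d!$
simplices on which the order of the coordinates, measured from the lowest corner of the cube,
is fixed. For $d=2$ this cuts each square along its diagonal of slope $1$. A \emph{sampled
trace} with $d$ parameters is a function $x:[0,T]^d\to\R$ that is affine on each of these
simplices and rational at the grid points. It is given by the list of its $(T+1)^d$ values at
the grid points, its \emph{samples}, written in binary.
\end{definition}

\begin{definition}[Skorokhod Distance]
A \emph{retiming} of $[0,T]$ is an increasing continuous bijection of $[0,T]$. A retiming of
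$[0,T]^d$ is a map $r(p)=(r_1(p_1),\dots,r_d(p_d))$, where each $r_i$ is a retiming of
$[0,T]$. Its \emph{cost} for the traces $x,y$ is
\[
\sup_{p\in[0,T]^d}\max\big(\|r(p)-p\|,\ |x(p)-y(r(p))|\big).
\]
The \emph{Skorokhod distance} $\DS(x,y)$ is the infimum of the costs of all retimings.
\end{definition}

\begin{example}[A Ridge over a Valley]
Let $y(u,v)=\max(u,v)$, and let $x(s,s)=s+\delta$ along the diagonal. A retiming of cost at
most $\delta$ must satisfy $\max(r_1(s),r_2(s))\geq s$. So for every real $s$, at least one of
the distortions $r_1(s)-s$ and $r_2(s)-s$ is nonnegative. Finitely many samples have imposed
infinitely many disjunctions.
\end{example}

\head{Approximating the Distance.}
Let $x,y$ be sampled traces on $[0,T]^d$. Both are $L$-Lipschitz, where $L$ is $1$ plus $2d$
times the largest absolute value of a sample. Put $F(p,q)=\max(\|p-q\|,|x(p)-y(q)|)$. Fix an
integer $N\geq1$ and let $\Delta=T/N$. A \emph{staircase} is a sequence of $2N+1$ points that
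leads from $(0,0)$ to $(T,T)$ by steps $(\Delta,0)$ and $(0,\Delta)$. The cost of a $d$-tuple
of staircases is the maximum of $F(p,q)$ over all $p,q$ such that $(p_i,q_i)$ belongs to the
$i$-th staircase for each $i$. Let $D_N$ be the least cost of such a tuple.

\begin{proposition}[Discretization]
\label{prop:discrete}
We have $|D_N-\DS(x,y)|\leq 4LT/N$.
\end{proposition}
\begin{proof}
The cost of a retiming is the same maximum of $F$, with the graphs of the $r_i$ in place of
the staircases. Moving $p$ and $q$ by at most $2\Delta$ each changes $F$ by at most
$4L\Delta$. So it suffices to show that the graph of any retiming of $[0,T]$ is within
Hausdorff distance $2\Delta$ of a staircase, and conversely.

Given a retiming $r$, define $s_j$ by $s_j+r(s_j)=j\Delta$ for $0\leq j\leq 2N$, and let
$a_j=\Delta\lfloor s_j/\Delta\rfloor$. Since $0<s_{j+1}-s_j<\Delta$, the points
$(a_j,j\Delta-a_j)$ form a staircase. Its $j$-th point is within $\Delta$ of $(s_j,r(s_j))$,
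and every point of the graph is within $\Delta$ of some $(s_j,r(s_j))$.

Given a staircase, move each of its points $(a,b)$ by $(b-a,a-b)/(2N)$, a vector of length at
most $\Delta/2$. The endpoints stay fixed and both coordinates now increase strictly. The
polygonal path through the moved points is the required graph.
\end{proof}

\section{From Constraint Systems to Skorokhod Distances}
\label{sec:reduction}

We first describe the constraints that can be imposed on a timing distortion. Let $J=[-1,2]$.

\begin{definition}[Constraint System]
A \emph{constraint system} has finitely many unknown functions $J\to\R$ and finitely many
constraints with rational coefficients. Each constraint involves two unknowns $g,h$, which may
coincide, and is of one of two kinds.
\begin{itemize}
\item A \emph{pointwise constraint} requires $\Phi(g(s),h(s))\geq c(s)$ for all $s\in I$.
Here $I\subseteq J$ is a closed interval with integer endpoints, possibly a single point. The
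right-hand side $c$ is affine, and $\Phi=\max(\ell,\ell')$ for linear forms $\ell,\ell'$ on
$\R^2$ with $\ell(1,1)=\ell'(1,1)$.
\item A \emph{link} requires $g(s)=h(f(s))$ for all $s\in[0,1]$. Here either $f(s)=s/2$, or
$f(s)=s+\beta$ with $0\leq\beta\leq1/2$.
\end{itemize}
An \emph{$\eta$-solution} is a choice of functions, not necessarily continuous, that violates
each constraint by at most $\eta$ at each point. A \emph{solution} is a $0$-solution. It is
\emph{$K$-tame} if all its functions are $K$-Lipschitz and bounded by $K$ in absolute value.
\end{definition}

Taking $\ell=\ell'$ gives linear inequalities, and two of these give a linear equation.

\begin{proposition}[From Constraints to Traces]
\label{prop:reduction}
Let $S$ be a constraint system. Let $K\geq1$ be an integer, written in binary, such that
$|c|\leq K$ on $I$ for every pointwise constraint. In polynomial time one can compute sampled
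traces $x,y$ with two parameters, and a number $C>0$, with the following properties.
\begin{enumerate}
\item[(a)] If $S$ has a $K$-tame solution, then $\DS(x,y)\leq3$.
\item[(b)] If $\DS(x,y)<3+\epsilon$ with $0<\epsilon\leq1/800$, then $S$ has a
$C\epsilon$-solution with values in $[-C,C]$.
\item[(c)] If $\DS(x,y)\leq3$, then $S$ has a solution.
\item[(d)] For fixed $K$, the right-hand sides of $S$ affect only the samples of $x$. The
right-hand side of a constraint imposed at a single point affects only one sample.
\end{enumerate}
\end{proposition}

The rest of this section proves the proposition.

\subsection{The Construction}

\head{Preparing the System.}
For each unknown $g$, add an unknown $\bar g$ and the equation $g+\bar g=0$ on $J$. Divide all
pointwise constraints by a number $\Lambda\geq1$ that makes every $\Phi$ $1$-Lipschitz. List
each link twice, once with the \emph{sign} $\sigma=1$ and once with $\sigma=-1$. Number the
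resulting constraints $1,\dots,E$.

Next replace each unknown $g$, including the new ones, by \emph{copies}
$g^1,\dots,g^{4E+4}$. In constraint number $i$, use copy $4i-3$ of the first unknown and copy
$4i$ of the second. Add the \emph{cyclic constraints} $(g^j-g^{j+1})/2\geq0$ on $J$, with $j$
taken modulo $4E+4$. Every constraint now involves one odd copy and one even copy, and we write
the odd one as the first argument. No two constraints involve the same pair of copies.

Each copy $a$ gets an affine \emph{base map} $B_a$. If $a$ is the even copy in a link with map
$f$, then $B_a=f^{-1}$. Otherwise $B_a$ is the identity. So $B_a$ has slope $1$ or $2$, and
$|B_a(s)-s|\leq2$ on $J$. For a pointwise constraint on the copies $(a,b)$, the function
$s\mapsto\Phi(B_a(s),B_b(s))$ is affine, and
\begin{equation}
\label{eq:split}
\Phi\big(B_a(s)+u,\,B_b(s)+v\big)=\Phi\big(B_a(s),B_b(s)\big)+\Phi(u,v).
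\end{equation}
Indeed, in a cyclic constraint $\Phi$ is linear. In any other pointwise constraint both base
maps are the identity, and $\ell(1,1)=\ell'(1,1)$.

\head{The Traces.}
Suppose there are $n$ copies in all. Give them distinct \emph{offsets}
$o_a\in\{30,60,\dots,30n\}$, and put
\[
T=30(n+1),\qquad \kappa=1/400,\qquad \theta=1/(2K).
\]
A constraint on the copies $(a,b)$ has the \emph{center} $z=(o_a,o_b)$ and the \emph{block}
$z+[-12,12]^2$. Distinct blocks are at distance at least $6$. We prescribe $y$ on the whole
block, and $x$ on a subset of it that we call the \emph{active set}. For a pointwise
constraint we put
\begin{equation}
\label{eq:pointwise}
\begin{aligned}
y(z+(u,v))&=\kappa\,\Phi(u,v),\\
x(z+(s,s))&=3+\kappa\,\Phi(B_a(s),B_b(s))+\kappa\theta\,c(s)&&\text{for }s\in I.
\end{aligned}
\end{equation}
For a link with map $f$ and sign $\sigma$ we put
\begin{equation}
\label{eq:link}
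\begin{aligned}
y(z+(u,v))&=2\kappa\,|u-v|,\\
x(z+(s,t))&=3+\kappa\sigma\,(t-f(s))&&\text{for }(s,t)\in[0,1]\times[-8,9].
\end{aligned}
\end{equation}
The domain of each formula is a union of vertices, edges and triangles of the grid. The
formula is affine on each of these, because its only possible crease is the line $u=v$. We take
the samples from the formulas, so interpolation reproduces them exactly. All other samples of
$x$ and $y$ are $0$. This takes polynomial time, and (d) holds.

We have $|y|\leq48\kappa<1/8$. So each partial derivative of $y$ is at most $1/4$ in absolute
value, and $y$ is $\frac12$-Lipschitz. Also, $x\geq2$ on the active sets and $x\geq0$
everywhere.

\subsection{From Solutions to Retimings}

We prove (a). Take a $K$-tame solution, set $\bar g=-g$, and let $g_a$ denote the function of
which $a$ is a copy. Define
\[
r_0(o_a+s)=o_a+B_a(s)+\theta g_a(s)\qquad\text{for all copies $a$ and all }s\in J.
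\]
Let $r_0$ be the identity on $[0,1]$, let $r_0(T)=T$, and interpolate linearly across the
remaining gaps, each of which has length at least $27$. Then $|r_0(s)-s|\leq5/2$ for all $s$,
and all difference quotients of $r_0$ lie in $[1/2,5/2]$. So $r=(r_0,r_0)$ is a retiming, and
$y\circ r$ is $2$-Lipschitz. Since $x-y\circ r\geq-1/8$, it remains to show that
\begin{equation}
\label{eq:goal}
x(p)-y(r(p))\leq3\qquad\text{for all }p\in[0,T]^2.
\end{equation}

First let $p$ lie in an active set. Then $r(p)$ lies in the corresponding block. For a
pointwise constraint, Equations~\eqref{eq:split} and~\eqref{eq:pointwise} give
\[
x(p)-y(r(p))=3+\kappa\theta\big(c(s)-\Phi(g_a(s),g_b(s))\big)\leq3.
\]
For a link, write $\lambda(s)=r_0(o_a+s)-o_a$ and $\mu(t)=r_0(o_b+t)-o_b$. For $s\in[0,1]$ we
have $\mu(f(s))=s+\theta g_b(f(s))=\lambda(s)$. So at $p=z+(s,t)$,
\[
y(r(p))=2\kappa\,|\mu(f(s))-\mu(t)|\geq\kappa\,|f(s)-t|\geq x(p)-3.
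\]

Now let $p$ lie outside the active sets, and take a grid triangle that contains it. If no
vertex of the triangle is active, then $x(p)=0$ and \eqref{eq:goal} is clear. Otherwise write
$p=(1-\tau)p'+\tau p''$ with $0\leq\tau\leq1$, where $p'$ is a convex combination of the active
vertices and $p''$ of the other vertices. The active vertices belong to a single active set,
which is convex and so contains $p'$. We have $x(p'')=0$ and $\|p-p'\|\leq\tau$. Hence
\[
x(p)=(1-\tau)x(p')\leq x(p')-2\tau
\qquad\text{and}\qquad
y(r(p))\geq y(r(p'))-2\tau.
\]
Thus \eqref{eq:goal} at $p$ follows from \eqref{eq:goal} at $p'$.

\subsection{From Retimings to Solutions}

We prove (b). Let $(r_1,r_2)$ have cost less than $3+\epsilon$. In particular it moves every
point by less than $4$. For each copy $a$, define $G_a:J\to\R$ by
\[
r_i(o_a+s)=o_a+B_a(s)+\theta G_a(s),
\]
where $i=1$ for an odd copy and $i=2$ for an even copy. Then $|G_a|\leq6/\theta=12K$. Assign to
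each unknown $g$ the function $G_{g^1}$ of its first copy. Put $\rho=E\epsilon/(\kappa\theta)$.
The constants implied by $O(\cdot)$ below are absolute.

\head{Pointwise Constraints.}
The retiming maps the point $z+(s,s)$, for $s\in I$, into its block. The value mismatch there
is less than $3+\epsilon$, so \eqref{eq:split} and \eqref{eq:pointwise} give
\[
\Phi(G_a(s),G_b(s))\geq c(s)-\epsilon/(\kappa\theta).
\]
Apply this to the cyclic constraints and go around the cycle. It follows that the functions of
any two copies of one unknown differ by $O(\rho)$ on $J$. Since each $\Phi$ is $1$-Lipschitz,
the assigned functions satisfy all the rescaled pointwise constraints up to $O(\rho)$.

\head{Approximate Continuity.}
Let $h$ be an unknown of $S$. As $r_1$ is increasing, so are $t+\theta h(t)$ and
$t+\theta\bar h(t)$. Also $|h+\bar h|=O(\rho)$ on $J$. Therefore
\begin{equation}
\label{eq:continuity}
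|h(t)-h(t')|\leq|t-t'|/\theta+O(\rho)\qquad\text{for }t,t'\in J.
\end{equation}

\head{Links.}
Consider a link $g(s)=h(f(s))$ with sign $\sigma$, placed on the copies $(a,b)$. Write
$\lambda(s)=r_1(o_a+s)-o_a$ and $\mu(t)=r_2(o_b+t)-o_b$. Given $s\in[0,1]$, there is a $t$ with
$\mu(t)=\lambda(s)$, because $r_2$ is a bijection. We have $|t-s|<8$, so $z+(s,t)$ is active.
Its image is $z+(\lambda(s),\lambda(s))$, where $y$ vanishes. By~\eqref{eq:link},
\[
\sigma\,(t-f(s))<\xi,\qquad\text{where }\xi=\epsilon/\kappa\leq1/2.
\]
Since $\mu$ is increasing, $\sigma\lambda(s)=\sigma\mu(t)<\sigma\mu(f(s)+\sigma\xi)$. The point
$f(s)+\sigma\xi$ lies in $J$, and $B_b=f^{-1}$ has slope at most $2$. Hence
\[
\sigma\big(G_a(s)-G_b(f(s)+\sigma\xi)\big)\leq2\xi/\theta\leq2\rho.
\]
Passing to first copies and using \eqref{eq:continuity}, we get
$\sigma\,(g(s)-h(f(s)))\leq O(\rho)$. Both signs occur, so the link holds up to $O(\rho)$.

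Undoing the division by $\Lambda$ proves (b), with $C$ an absolute constant times
$\Lambda EK$.

For (c), give the set of all assignments with values in $[-C,C]$ the product topology. It is
compact by Tychonoff's theorem. The $C\epsilon$-solutions form a closed subset, which shrinks
as $\epsilon$ decreases. If $\DS(x,y)\leq3$, these subsets are nonempty by (b). Their
intersection is then nonempty, and it consists of solutions. This completes the proof of
Proposition~\ref{prop:reduction}.\qed

\section{Computing with Constraint Systems}
\label{sec:computing}

In this section, pointwise constraints are imposed on $[0,1]$ unless a single point is
specified. We freely use terms such as $g(s/2)$ and $g(s+\beta)$. Each stands for a fresh
unknown tied to $g$ by a link.

There are two obstacles to simulating a machine. A constraint involves only two unknowns,
while a transition involves many. Moreover, a tame solution must pass continuously from one
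configuration to the next. Constraints on \emph{ratios} overcome both. They can express
case distinctions, and their solutions can pass from one case to another through zero.

\subsection{Ratio Constraints}

Let $U\subseteq[0,\infty)$ be a nonempty finite union of compact intervals with rational
endpoints, where single points count as intervals. A \emph{gap} of $U$ is a bounded component
of $\R\setminus U$. The \emph{ratio constraint} $h\in U\cdot g$ abbreviates the constraints
\[
g\geq0,\qquad(\min U)\,g\leq h\leq(\max U)\,g,
\]
and, for each gap $(a,b)$ with midpoint $m$, a fresh unknown $g'$ with the constraints
\begin{equation}
\label{eq:gap}
g'=mg,\qquad\max(ag'-mh,\ mh-bg')\geq0.
\end{equation}
The last constraint is of the permitted form because $a-m=m-b$.

\begin{lemma}
\label{lem:ratio}
Fix $s\in[0,1]$.
\begin{enumerate}
\item[(i)] With each $g'(s)$ set to $mg(s)$, these constraints hold at $s$ if and only if
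$g(s)\geq0$ and $h(s)=u\,g(s)$ for some $u\in U$.
\item[(ii)] Suppose every gap has midpoint at least $1$. In an $\eta$-solution with $g(s)>0$,
we have $|h(s)-u\,g(s)|\leq3\eta$ for some $u\in U$.
\end{enumerate}
\end{lemma}
\begin{proof}
Condition~\eqref{eq:gap} says that $h\leq ag$ or $h\geq bg$, which gives (i). In an
$\eta$-solution it gives $h\leq ag+(a+1)\eta/m$ or $h\geq bg-(b+1)\eta/m$. Both error terms are
at most $3\eta$, since $a<b\leq2m$ and $m\geq1$. The two outer bounds on $h$ fail by at most
$\eta$.
\end{proof}

Now take unknowns $g_0,\dots,g_k$ and finitely many \emph{cases} $\tau=1,2,\dots$. Case $\tau$
is specified by sets $U^\tau_{ij}\subseteq[1/2,2]$ of the above kind, for $0\leq i,j\leq k$,
with $U^\tau_{ii}=\{1\}$. A tuple $(X_0,\dots,X_k)$ of positive numbers \emph{fits} case $\tau$
if $X_j/X_i\in U^\tau_{ij}$ for all $i,j$. Introduce unknowns $h_0,\dots,h_k$, and for all
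$i,j$ impose
\begin{equation}
\label{eq:cases}
g_j\in[1/2,2]\cdot g_i,\qquad
h_j\in[1/2,2]\cdot h_i,\qquad
h_j\in\Big(\bigcup_\tau5^\tau U^\tau_{ij}\Big)\cdot g_i.
\end{equation}

\begin{lemma}[Case Distinction]
\label{lem:cases}
If \eqref{eq:cases} holds at $s$ and $g_0(s)>0$, then $(g_0(s),\dots,g_k(s))$ fits some case.
Conversely, if $X$ fits case $\tau$ and $\alpha\geq0$, then the values $g_i=\alpha X_i$ and
$h_i=5^\tau\alpha X_i$ satisfy \eqref{eq:cases}.
\end{lemma}
\begin{proof}
The converse is immediate from Lemma~\ref{lem:ratio}(i). For the first claim we work at $s$.
All $g_i$ are positive by the first group of constraints. The third group, with $i=j$, gives
$h_i=5^{\tau_i}g_i$ for some case $\tau_i$. The first two groups give
$5^{\tau_j-\tau_i}\in[1/4,4]$, so the $\tau_i$ have a common value $\tau$. Then $h_j/g_i$ lies
in $5^\tau[1/2,2]$. These intervals are disjoint for different $\tau$, so the third group gives
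$g_j/g_i\in U^\tau_{ij}$.
\end{proof}

\subsection{Counter Machines}

A two-counter machine has finitely many states and transitions, and two counters that hold
nonnegative integers. A transition leads from one state to another and increments one counter,
decrements it, or tests it for zero. A decrement is enabled only if the counter is positive,
and a test only if it is zero. The machine is deterministic if at most one transition is
enabled in each configuration, and it halts when none is. By Minsky's theorem~\cite{Min67},
there is a deterministic machine $M$, with a state $q_0$, such that the set of $\nu_0$ for
which $M$ runs forever from $(q_0,\nu_0,0)$ is $\Pi^0_1$-complete. We fix such a machine.

\begin{proposition}[Simulating a Counter Machine]
\label{prop:machine}
There are an integer $K$ and a computable family of constraint systems $S(\nu_0)$, with
right-hand sides bounded by $K$, such that the following hold.
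\begin{enumerate}
\item[(i)] If $M$ runs forever from $(q_0,\nu_0,0)$, then $S(\nu_0)$ has a $K$-tame solution.
Otherwise it has no solution.
\item[(ii)] The systems differ only in the right-hand sides of four constraints, each imposed
at a single point.
\end{enumerate}
\end{proposition}
\begin{proof}
\emph{The encoding.}
Give the states distinct rational codes $[q]\in[2/3,4/3]$. For an integer $\nu\geq-1$, let
$\code{\nu}$ be the number of the form $3^{\nu+1}2^{-j}$, with $j\in\mathbb Z$, that lies in
$[2/3,4/3]$. It exists and is unique, because the endpoints have ratio $2$ and are not of this
form. Distinct integers have distinct codes, with $\code{-1}=1$ and $\code0=3/4$. For
$\nu\geq0$ and $X\in[2/3,4/3]$ we have
\[
X=\code{\nu+1}\iff X/\code\nu\in\{3/4,3/2\},\qquad
X=\code{\nu-1}\iff X/\code\nu\in\{2/3,4/3\}.
\]
For $\nu\geq0$, the code $\code\nu$ is a fraction different from $1$ with denominator
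$2^j\leq\frac32\cdot3^{\nu+1}$. Hence
\begin{equation}
\label{eq:separation}
|\code\nu-1|\geq2\cdot3^{-\nu-2}.
\end{equation}
The code of a configuration $(q,\nu,\nu')$ is $([q],\code\nu,\code{\nu'})$.

\smallskip\noindent\emph{The system.}
The unknown $g_0$ is a unit of measurement. The unknowns $(g_1,g_2,g_3)$ hold the current
configuration, and $(g_4,g_5,g_6)$ hold the next one. Impose \eqref{eq:cases} on
$g_0,\dots,g_6$, with one case for each transition. The case of a transition from $q$ to $q'$
requires the following.
\begin{itemize}
\item All ratios $g_j/g_0$ lie in $[2/3,4/3]$, with $g_1/g_0=[q]$ and $g_4/g_0=[q']$.
\item For $i=2,3$, the ratio $g_{i+3}/g_i$ lies in $\{3/4,3/2\}$ if the counter held in $g_i$
is incremented, lies in $\{2/3,4/3\}$ if it is decremented, and equals $1$ otherwise.
\item If the counter held in $g_i$ is tested for zero, then $g_i/g_0=3/4$.
\end{itemize}
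All other sets $U^\tau_{ij}$ with $i\neq j$ are $[1/2,2]$. With further unknowns $e,u_2,u_3$,
impose
\begin{gather}
g_0(s)=2g_0(s/2),\qquad e(s)=6e(s/2),\qquad g_{i+3}(s)=2g_i(s/2)\quad(i=1,2,3),
\label{eq:step}\\
g_0(1)=1,\qquad e(1)=3^{-\nu_0-2},\qquad
\big(g_1(1),g_2(1),g_3(1)\big)=\big([q_0],\code{\nu_0},\code0\big),
\label{eq:start}\\
u_i(s)=g_i(s)-s,\qquad|u_i(s)|\geq2e(s)\qquad(i=2,3).
\label{eq:guard}
\end{gather}
The last inequality is written as $\max(u_i-2e,\,-(u_i+2e)/3)\geq0$. This is permitted, as both
forms take the value $-1$ at $(1,1)$. Only two equations in \eqref{eq:start} depend on $\nu_0$,
which proves (ii).

\smallskip\noindent\emph{A solution yields an infinite run.}
Let $s_n=2^{-n}$. By \eqref{eq:step} and \eqref{eq:start}, we have $g_0(s_n)=s_n$ and
$e(s_n)>0$. Put $Y_n=(g_1(s_n),g_2(s_n),g_3(s_n))/s_n$. Then
\[
\big(g_0(s_n),\dots,g_6(s_n)\big)=s_n\cdot(1,Y_n,Y_{n+1}).
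\]
By \eqref{eq:guard}, neither counter entry of any $Y_n$ equals $1$.

We show by induction that $M$ makes at least $n$ steps, and that $Y_n$ is the code of its
configuration after $n$ steps. For $n=0$ this is \eqref{eq:start}. Assume it for $n$. By
Lemma~\ref{lem:cases}, the tuple $(1,Y_n,Y_{n+1})$ fits the case of some transition, which
must leave the current state. If the transition tests a counter, that counter has code $3/4$
and so is zero. If it decrements a counter, that counter is positive, since otherwise $Y_{n+1}$
would have the counter entry $\code{-1}=1$. So the transition is enabled, and $Y_{n+1}$ is the
code of its result.

\smallskip\noindent\emph{An infinite run yields a tame solution.}
Choose piecewise-linear functions $\chi,\psi:[3/4,3/2]\to[0,1]$ as follows. The function $\chi$
vanishes at both endpoints and equals $1$ on $[7/8,9/8]$. The function $\psi$ vanishes outside
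$(7/8,9/8)$, and $\psi(1)=1$. Extend both to $(0,\infty)$ by $\chi(s/2)=\chi(s)$ and
$\psi(s/2)=\psi(s)$. By self-similarity, $s\chi(s)$ and $s\psi(s)$ are Lipschitz. They vanish
at the endpoints of the intervals $P_n=2^{-n}[3/4,3/2]$, which cover $(0,1]$.

Let $Y_n$ be the code of the configuration after $n$ steps. For $s\in P_n\cap[0,1]$, put
\[
\big(g_0(s),\dots,g_6(s)\big)=s\chi(s)\cdot(1,Y_n,Y_{n+1}),
\qquad e(s)=3^{-\nu_0-n-2}\,s\psi(s),
\]
and $h_i(s)=5^\tau g_i(s)$, where $\tau$ is the case of the transition taken next. Let all
these functions vanish at $0$. The remaining unknowns are determined on $[0,1]$ by their
defining equations. Extend every function to $J$ by its values at $0$ and $1$.

Constraints \eqref{eq:cases} hold by Lemma~\ref{lem:cases}, and \eqref{eq:step} and
\eqref{eq:start} hold by substitution. Constraint \eqref{eq:guard} is trivial where $e(s)=0$.
Elsewhere $\chi(s)=1$. After $n$ steps both counters are at most $\nu_0+n$, so
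\eqref{eq:separation} gives $|u_i(s)|\geq2\cdot3^{-\nu_0-n-2}s\geq2e(s)$.

Finally, on each $P_n\cap[0,1]$ the functions $g_i$, $h_i$ and $e$ are multiples of $s\chi(s)$
or $s\psi(s)$, with coefficients bounded independently of $n$ and $\nu_0$. So they, and the
functions determined by them, are $K$-Lipschitz and bounded by $K$ for some integer $K\geq2$
that does not depend on $\nu_0$. This $K$ also bounds the right-hand sides.
\end{proof}

\subsection{Tilings}

An instance of the \emph{square tiling problem} consists of a finite set of tiles, binary
relations $H$ and $V$ on it, an initial tile $a_*$, and an integer $W\geq3$ in binary. It asks
for a $W\times W$ array of tiles whose first entry is $a_*$, in which horizontally consecutive
pairs lie in $H$ and vertically consecutive pairs lie in $V$. This problem is
$\NEXP$-complete~\cite[Chapter~20]{Pap94}.

\begin{proposition}[Simulating a Tiling]
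\label{prop:tiling}
From an instance of the square tiling problem one can compute, in polynomial time, a constraint
system $S$, an integer $K$ that bounds its right-hand sides, and a rational $\eta>0$ with the
following property. If a tiling exists, then $S$ has a $K$-tame solution. Otherwise $S$ has no
$\eta$-solution.
\end{proposition}
\begin{proof}
Number the tiles $1,\dots,k-1$, and add a separator tile $k$. Add to $H$ all pairs that contain
$k$, and add to $V$ the single pair $(k,k)$. Let $N=W(W+1)-1$. Write the rows of a tiling one
after another, each followed by a separator. This shows that a tiling exists if and only if
there is a sequence $a_0,\dots,a_N$ of tiles with
\begin{equation}
\label{eq:sequence}
a_0=a_*,\quad a_W=k,\quad a_i\neq k\ \text{ for }i<W,\quad
(a_i,a_{i+1})\in H,\quad(a_i,a_{i+W+1})\in V,
\end{equation}
whenever the indices are in range.

\smallskip\noindent\emph{The system.}
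For a relation $R$ on $\{1,\dots,k\}$, let
\[
U_R=\{0\}\cup\{2^{k(b+1)-a}:(a,b)\in R\}.
\]
The exponent $k(b+1)-a$ determines the pair $(a,b)$. Write $\mathrm{Id}$ for the equality
relation. On unknowns $w,g,h$ impose
\begin{gather}
w(0)=1,\qquad w(s+1/N)=w(s),\label{eq:t1}\\
g\in\{2^a:1\leq a\leq k\}\cdot w,\qquad h\in\{2^{k(b+1)}:1\leq b\leq k\}\cdot w,\label{eq:t2}\\
h(s)\in U_{\mathrm{Id}}\cdot g(s),\qquad h\big(s+\tfrac1N\big)\in U_H\cdot g(s),\qquad
h\big(s+\tfrac{W+1}N\big)\in U_V\cdot g(s),\label{eq:t3}\\
g(0)=2^{a_*},\qquad g(W/N)=2^k,\qquad g(s)\leq2^{k-1}(1+sN/W).\label{eq:t4}
\end{gather}
The middle condition of \eqref{eq:t4} is imposed on $g(s+W/N)$ at the point $s=0$. All shifts
are at most $1/2$ because $W\geq3$. Put $K=2N\cdot2^{2k(k+1)}$ and $\eta=1/(100N^2)$. The
system and both numbers have polynomial length.

\smallskip\noindent\emph{A tiling yields a tame solution.}
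For $i\in\mathbb Z$, let $\chi_i(s)=\max(0,1-2|Ns-i|)$. These tents have supports with disjoint
interiors. Given a sequence that satisfies \eqref{eq:sequence}, put
\[
w=\sum_{i\in\mathbb Z}\chi_i,\qquad
g=\sum_{i=0}^N2^{a_i}\chi_i,\qquad
h=\sum_{i=0}^N2^{k(a_i+1)}\chi_i,
\]
and define the auxiliary unknowns by their equations. Then \eqref{eq:t1}--\eqref{eq:t3} hold;
the ratio $0$ covers shifted indices beyond $N$. The equations in \eqref{eq:t4} hold too. The
inequality in \eqref{eq:t4} is clear except on the left half of the tent $\chi_W$. There it
holds because it is tight at $W/N$ and $g$ is the steeper function. The solution is $K$-tame.

\smallskip\noindent\emph{An $\eta$-solution yields a tiling.}
Let $s_i=i/N$ for $0\leq i\leq N$, and note that $N\geq11$. Each use of the shift equation in
\eqref{eq:t1} loses at most $2\eta$, so $|w(s_i)-1|\leq3N\eta$. By \eqref{eq:t2} and
Lemma~\ref{lem:ratio}(ii), there are tiles $a_i,b_i$ such that $g(s_i)/2^{a_i}$ and
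$h(s_i)/2^{k(b_i+1)}$ both lie within $4N\eta=1/(25N)$ of $1$.

Let $(j,R)$ be one of $(0,\mathrm{Id})$, $(1,H)$ and $(W+1,V)$, and let $i+j\leq N$. The ratio
$h(s_{i+j})/g(s_i)$ is within one percent of $2^{k(b_{i+j}+1)-a_i}$, which is at least $2$. By
\eqref{eq:t3} and Lemma~\ref{lem:ratio}(ii), the ratio is also within $4\eta$ of $U_R$. Since
$U_R$ consists of $0$ and powers of two, we get $(a_i,b_{i+j})\in R$. For $j=0$ this says
$a_i=b_i$. The other two values of $j$ then give the last two conditions of
\eqref{eq:sequence}.

The equations in \eqref{eq:t4} give $a_0=a_*$ and $a_W=k$. For $i<W$, the inequality gives
\[
g(s_i)\leq2^k\Big(1-\frac1{2W}\Big)+\eta<2^k\Big(1-\frac1{25N}\Big),
\]
so $a_i\neq k$. Thus \eqref{eq:sequence} holds.
\end{proof}

\section{The Complexity of the Skorokhod Distance}
\label{sec:final}

We now combine the reduction with the two simulations. It suffices to prove the lower bounds
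for $d=2$. Indeed, a sampled trace with two parameters can be regarded as a sampled trace with
$d$ parameters that ignores the last $d-2$ of them. This does not change the distance, because
the identity is an optimal retiming of the added parameters.

\begin{theorem}[The Decision Problem]
\label{thm:exact}
Fix $d\geq2$. Given sampled traces $x,y:[0,T]^d\to\R$ and a rational $\delta$, the problem of
deciding whether $\DS(x,y)\leq\delta$ is $\Pi^0_1$-complete, and hence undecidable. For $d=2$
and $\delta=3$, it remains $\Pi^0_1$-complete for a suitable fixed choice of $T$, of $y$, and
of all but four samples of $x$.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:discrete}, we have $\DS(x,y)>\delta$ if and only if
$D_N>\delta+4LT/N$ for some $N$. The rational number $D_N$ is computable, so the problem is in
$\Pi^0_1$.

For hardness, apply Proposition~\ref{prop:reduction} to the system $S(\nu_0)$ and the constant
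$K$ of Proposition~\ref{prop:machine}. If $M$ runs forever from $(q_0,\nu_0,0)$, then
$\DS(x,y)\leq3$ by part (a). If it halts, then $\DS(x,y)>3$ by part (c). By part (d), only four
samples of $x$ depend on $\nu_0$.
\end{proof}

\begin{theorem}[The Approximation Problem]
\label{thm:approx}
Fix $d\geq2$. The Skorokhod distance between sampled traces $x,y:[0,T]^d\to\R$ can be computed
to any given additive accuracy. Given also rationals $\delta$ and $\epsilon>0$ in binary, the
promise problem with positive instances $\DS(x,y)\leq\delta$ and negative instances
$\DS(x,y)\geq\delta+\epsilon$ is $\NEXP$-complete. In particular, no algorithm computes
$\DS(x,y)$ to within $2^{-k}$ in time polynomial in $k$ and the input length.
\end{theorem}
\begin{proof}
The first claim follows from Proposition~\ref{prop:discrete}. For membership in $\NEXP$, let
$N$ be the least integer greater than $8LT/\epsilon$. It is at most exponential in the input
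length. Guess $d$ staircases, compute their cost from $(2N+1)^d$ values of $F$, and accept if
the cost is at most $\delta+\epsilon/2$. This is correct by Proposition~\ref{prop:discrete}.

For hardness, take $S$, $K$ and $\eta$ from Proposition~\ref{prop:tiling}, and then $x$, $y$
and $C$ from Proposition~\ref{prop:reduction}. Put $\delta=3$ and
$\epsilon=\min(1/800,\eta/C)$. If a tiling exists, then $\DS(x,y)\leq3$ by part (a). Otherwise
$\DS(x,y)\geq3+\epsilon$ by part (b). The last claim follows because $\mathsf P\neq\NEXP$, by
the time hierarchy theorem.
\end{proof}

\head{Dropping the Timing Penalty.}
Let $\DF(x,y)=\inf_r\sup_p|x(p)-y(r(p))|$, where $r$ ranges over the same coordinatewise
retimings. For $d=2$ this is the asynchronous constant Fr\'echet distance of~\cite{BOS15},
applied to linearly interpolated samples.

\begin{corollary}
\label{cor:frechet}
Theorems~\ref{thm:exact} and~\ref{thm:approx} also hold with $\DF$ in place of $\DS$.
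\end{corollary}
\begin{proof}
Proposition~\ref{prop:discrete} holds for $\DF$ if we take $F(p,q)=|x(p)-y(q)|$, and this gives
the upper bounds.

For the lower bounds, change the traces of Proposition~\ref{prop:reduction} on the two axes.
Give both traces the sample $i$ at $(i,0)$ and at $(0,i)$, for $0\leq i\leq T$. Retimings fix
$0$, so the value mismatch is now $|r_1(s)-s|$ at $(s,0)$ and $|r_2(t)-t|$ at $(0,t)$. Hence
$\DF=\DS$ for the new traces.

It remains to check that Proposition~\ref{prop:reduction} still holds. Part (d) is unaffected.
The traces are unchanged on $[1,T]^2$, which contains all blocks, so the proofs of (b) and (c)
apply as before. The retiming $r_0$ in the proof of (a) is the identity on $[0,1]$. So
$(r_0,r_0)$ preserves $[1,T]^2$, and the mismatch there is as before. On the rest of the square
$x=y$, and points of $[0,1]^2$ do not move. On $[1,T]\times[0,1]$ only the first coordinate
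moves, and $y$ is $1$-Lipschitz in that coordinate, so the mismatch is at most $5/2$. The
remaining strip is symmetric.
\end{proof}

\begin{remark}[Windows]
With one parameter, confining retimings to a window of constant width brings the decision
problem down to linear time~\cite{MP14}. With two parameters this does not help. The retiming
built for Proposition~\ref{prop:reduction}(a) moves no point by more than $5/2$ sampling
periods, and it has $r_1=r_2$. So the lower bounds persist if either restriction, or both, is
added to the definition of the distance.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

For linearly interpolated samples and coordinatewise retimings, the Skorokhod distance can be
compared exactly with a threshold when there is one parameter, and for no larger number of
parameters. The obstruction already appears for real-valued traces on a square grid of fixed
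size. The distance can still be approximated, but the gap problem with accuracy in binary is
$\NEXP$-complete. Comparison with~\cite{BOS15} shows that the choice between linear and
bilinear interpolation can determine whether a matching problem is decidable.

Our lower bounds concern exact answers and very small errors. They leave open how closely the
distance can be approximated in polynomial time. We also do not know which real numbers occur
as Skorokhod distances between sampled traces with two parameters.

\end{document}
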